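# Nested Unweighted Spectral Sparsifiers: One Edge Ordering for Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for unweighted spectral sparsification are told in advance how many edges to keep. We ask what is lost when the sparsifiers for all budgets must be the prefixes of one ordering. Let $G$ have $m$ positively weighted edges and a Laplacian of rank $n$. In expected polynomial time we compute an ordering whose first $\ell$ edges, with their original weights, form a graph $H_\ell$ satisfying
$$L_G\succeq L_{H_\ell}\succeq\frac1m\Big(\ell-2\sqrt{(n+1)\ell(1-\ell/m)}-O\big(n^{2/3}\ell^{1/3}\log^2(2\ell/n)\big)\Big)L_G$$
for all $n\le\ell\le m$ at once. The result holds for the columns of any row-orthonormal matrix, and in that generality the constant $2$ cannot be lowered even for a single budget. Nesting does have a price when each prefix is compared with the smallest sparsifier of the same quality in the same graph. Some ordering always uses at most $e+\varepsilon$ times as many edges, plus $O_\varepsilon(n)$, and no factor below $e$ works for all weighted graphs.

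## 1. Introduction

An unweighted sparsifier keeps some edges of a graph and leaves their weights alone. Anderson, Gu and Melgaard [1] construct such sparsifiers with their Unweighted Column Selection (UCS) algorithm. It holds the barrier potential of Batson, Spielman and Srivastava [3] at a level $T$, which is tuned to the number $\ell$ of edges wanted. They then draw one network at four different budgets. Someone who refines such a drawing, or builds a network in stages, would like each sparsifier to contain the previous one. Since $T$ changes with $\ell$, nothing ensures this. Can one ordering of the edges serve every budget?

The single-budget problem is now well understood. Xie and Xu [16] sharpened the bound of [1] using interlacing polynomials, and Lau and Zhou [8] showed how to round fractional selections with costs. Among nested constructions, the greedy deletion of [2, 5] controls the trace of an inverse, and its spectral guarantee is weaker by a factor of up to about $n$. When all leverage scores are small, repeated Kadison–Singer halving [9] gives nested sets but compounds the errors of the successive halvings; see [6] for a recent version. Online sparsification [7] treats a different problem, in which the prefixes of a given stream are approximated by reweighted subgraphs. We know of no earlier ordering that attains the sharp second-order term at all budgets.

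Our construction uses the fact that sparsifiers meeting the single-budget bound are plentiful. Counting results of this kind are due to Oveis Gharan and Sahami [12] for cuts, and to Reis and Rothvoss [13] for positive semidefinite matrices. We show that such a sparsifier can be found close to a prefix of a random ordering. Sparsifiers that are close to different prefixes of the same ordering are almost nested, and the defect is cheap to repair.

As in [1], take a thin SVD $W_G^{1/2}B_G=U^T\Sigma V$ of the weighted incidence matrix. The columns $u_1,\dots,u_m\in\mathbb R^n$ of $U$ satisfy
$$\sum_{i=1}^m u_iu_i^T=I.\tag{1.1}$$
For $x\in[0,1]^m$ write $A(x)=\sum_i x_iu_iu_i^T$ and $|x|=\sum_i x_i$. We identify sets with their indicator vectors. The subgraph $H$ with edge set $S$ has Laplacian $V^T\Sigma A(S)\Sigma V$. Thus $L_H\preceq L_G$ always holds, and $L_H\succeq tL_G$ exactly when $A(S)\succeq tI$.

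**Definition 1.1.** Given an ordering of $[m]$, let $\Pi_\ell$ consist of its first $\ell$ indices and let $\lambda_\ell=\lambda_{\min}(A(\Pi_\ell))$. For $0<t\le1$ put
$$N(t)=\min\{\ell:\lambda_\ell\ge t\},\qquad N^*(t)=\min\{|S|:A(S)\succeq tI\}.$$

Throughout, $n\ge1$, the letters $c$ and $C$ denote positive absolute constants that may change from line to line, and real arithmetic has unit cost.

Section 2 gives the algorithm and the main theorems, and Section 3 analyzes the algorithm. Section 4 compares nested sparsifiers with single-budget ones. Section 5 constructs graphs that force the factor $e$. Section 6 records an exact formula for random orderings, and Section 7 lists what remains open.

## 2. The Nested Column Selection (NCS) Algorithm

The number of columns that we allow for quality $t$ is the concave function
$$M(t)=mt+2\sqrt{(n+1)mt(1-t)}+2n.$$
Give the columns independent uniform labels $\omega_i\in[0,1]$. For $0<t<1$, we measure the distance from $x$ to the random set $\{i:\omega_i\le t\}$ by
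$$d_t(x)=\sum_i w_t(\omega_i)\,\big|x_i-\mathbf 1[\omega_i\le t]\big|,\qquad w_t(s)=\frac{|s-t|}{\max(s,t)}.$$
Disagreement is therefore cheap on columns whose labels are near $t$. Since $d_t$ is affine on $[0,1]^m$, the following is a semidefinite program:
$$\text{minimize } d_t(x)\quad\text{subject to}\quad x\in[0,1]^m,\quad A(x)\succeq tI,\quad |x|\le M(t).\tag{2.1}$$

Let $K=\lceil(m/n)^{1/3}\rceil$ and $t_k=(k/K)^3$. For $0\le k\le K$ define
$$s_k=\min\{1,\ (k+\tfrac12)^3/K^3\},\qquad R_k=\{i:\omega_i\le s_k\},$$
and set $R_{-1}=\varnothing$. The algorithm calls three deterministic subroutines, which are given in Section 3.2.

**Algorithm: Nested Column Selection (NCS)**

*Input:* vectors satisfying (1.1). *Output:* an ordering of $[m]$.

1. Draw the labels. For $0<k<K$, let $x^k$ solve (2.1) at $t=t_k$. Repeat this step until
$$d_{t_k}(x^k)\le48n+18\log(10k^2)\quad(0<k<K),\tag{2.2}$$
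$$|R_k\setminus R_{k-1}|\le8n(k+1)^2\quad(0\le k\le K).\tag{2.3}$$
2. Round the part of $x^k$ on $R_k\setminus R_{k-1}$ to a set $F_k'$, using (3.7).
3. Round the part of $x^k$ outside $R_k$ to a set $F_k''$, using Lemma 3.4 with costs $w_{t_k}(\omega_i)$ and $\varepsilon=1$.
4. Put $P_0=\varnothing$, $P_K=[m]$, and $P_k=P_{k-1}\cup R_{k-1}\cup F_k'\cup F_k''$ for $0<k<K$.
5. List the blocks $P_k\setminus P_{k-1}$ in turn, ordering each by Lemma 3.5.
6. Move the list given by Lemma 3.6 to the front.

**Theorem 2.1.** *For any vectors satisfying (1.1), NCS can be implemented in expected polynomial time. For every $n\le\ell\le m$, its output satisfies*
$$m\lambda_\ell\ \ge\ \ell-2\sqrt{(n+1)\ell(1-\ell/m)}-Cn^{2/3}\ell^{1/3}\log^2(2\ell/n)\tag{2.4}$$
*and*
$$m\lambda_\ell\ \ge\ c\,(\ell-n+1)^2/\ell.\tag{2.5}$$

In particular, the first $n$ edges form a spanning forest. The second theorem compares an ordering with the optimum for the given input. Its first part is an existence statement, and uses a different ordering.

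**Theorem 2.2.**

*(a) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that any vectors satisfying (1.1) have an ordering with $N(t)\le(e+\varepsilon)N^*(t)+C_\varepsilon n$ for all $0<t\le1$.*

*(b) For every $0<\rho<e$ and every $C'>0$, there is a connected weighted simple graph for which no ordering satisfies $N(t)\le\rho N^*(t)+C'n$ for all $0<t\le1$.*

## 3. Correctness and Performance of the NCS Algorithm

Section 3.1 shows that program (2.1) usually has a small value. Section 3.2 supplies the subroutines. Section 3.3 combines them to prove Theorem 2.1.

### 3.1. The Existence of a Cheap Solution to Program (2.1)

Let $\mu$ be the law of a random set $S\subseteq[m]$ that contains each $i$ independently with probability $p_i\in(0,1)$. Write $\xi_i=\mathbf 1[i\in S]$ and $\partial_if(S)=f(S\cup i)-f(S\setminus i)$. The Dirichlet form of $\mu$ is
$$\mathcal E(f,g)=\sum_ip_i(1-p_i)\,\mathbb E_\mu[\partial_if\,\partial_ig]=\mathbb E_\mu\Big[g\sum_i(\xi_i-p_i)\partial_if\Big].$$
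For a law $\nu$ on subsets, put $\mathcal I(\nu)=\mathcal E(\sqrt{\nu/\mu},\sqrt{\nu/\mu})$. Also put
$$\delta(q,p)=\big(\sqrt{q(1-p)}-\sqrt{p(1-q)}\big)^2,$$
which is convex in $q$. If $p=\sin^2\theta$ and $q=\sin^2(\theta+a)$, with $\theta$ and $\theta+a$ in $[0,\pi/2]$, then $\delta=\sin^2a$ and $q-p=\sin a\,\sin(2\theta+a)$. Hence
$$(\sqrt q-\sqrt p)^2\le\delta,\qquad |q-p|\le2\sqrt{p(1-p)\delta}+\delta.\tag{3.1}$$

Let $\tilde q_i$ be the $\nu$-probability of $i\in S$ given $S\setminus i$, and let $q_i$ be its probability given $S\cap[i-1]$. Expanding the definition and then applying Jensen's inequality gives
$$\mathcal I(\nu)=\sum_i\mathbb E_\nu\,\delta(\tilde q_i,p_i)\ \ge\ \sum_i\mathbb E_\nu\,\delta(q_i,p_i).\tag{3.2}$$

Inequality (3.3) below is a biased, infinitesimal form of the noise inequality with which Reis and Rothvoss prove [13, Lemma 18 and Theorem 29].

**Lemma 3.1.** *Let the $u_i$ span $\mathbb R^n$, and put $X(S)=A(S)-A(p)$. Define $h(S)=\det X(S)$ if $X(S)\succ0$, and $h(S)=0$ otherwise. Then the law $\pi\propto h^2\mu$ has $\mathcal I(\pi)\le n$.*

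*Proof.* The law exists because $h([m])>0$. Suppose that $h(S)>0$, and let $r_i=u_i^TX(S)^{-1}u_i$. The rank-one determinant formula gives $\partial_ih=r_ih$ for $i\notin S$, and $\partial_ih=\min(r_i,1)h$ for $i\in S$. So, wherever $h>0$,
$$\sum_i(\xi_i-p_i)\partial_ih\le h\sum_i(\xi_i-p_i)r_i=h\operatorname{tr}(X^{-1}X)=nh.\tag{3.3}$$
Multiply by $h$ and take expectations. ∎

Next we impose a hard limit on the size of the set.

**Lemma 3.2.** *Assume (1.1), and let every $p_i$ equal $t\in(0,1)$. There is a law $\nu$ with $\mathcal I(\nu)\le3n$ that is supported on*
$$\mathcal F_t=\{S:\ A(S)\succeq tI,\ |S|\le M(t)\}.$$

*Proof.* Scale $h$ so that $\mathbb E_\mu h^2=1$. Put $v=mt(1-t)$ and $q=\mathbb E_\pi|S|/m$. Lemma 3.1, (3.2) and convexity give $m\,\delta(q,t)\le n$. By (3.1),
$$m|q-t|\le2\sqrt{nv}+n,\qquad\text{and so}\qquad mq(1-q)\le(\sqrt v+\sqrt n)^2.\tag{3.4}$$

Let $\phi(S)=(M(t)-|S|)_+$ and $\nu\propto h^2\phi^2\mu$. Since $2(\sqrt{n+1}-\sqrt n)\ge1/\sqrt{n+1}$,
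$$\mathbb E_\pi\phi^2\ge(M(t)-mq)^2\ge\Big(\sqrt{\tfrac v{n+1}}+n\Big)^2\ge\frac{v+\sqrt{nv}}{n+1}.\tag{3.5}$$
In particular $\nu$ is well defined, and it is supported on $\mathcal F_t$.

On each pair $S\setminus i$, $S\cup i$, apply the identity
$$(h_1\phi_1-h_0\phi_0)^2=(h_1-h_0)(h_1\phi_1^2-h_0\phi_0^2)+h_0h_1(\phi_1-\phi_0)^2.$$
With (3.3) and $|\partial_i\phi|\le1$, it yields
$$\mathcal E(h\phi,h\phi)\le n\,\mathbb E_\pi\phi^2+t(1-t)\sum_i\mathbb E_\mu[h(S\cup i)h(S\setminus i)].\tag{3.6}$$
In terms of the conditional probabilities $\tilde q_i$ of $\pi$, the last term equals
$$\sqrt{t(1-t)}\sum_i\mathbb E_\pi\sqrt{\tilde q_i(1-\tilde q_i)}\ \le\ \sqrt{v\cdot mq(1-q)}\ \le\ v+\sqrt{nv},$$
by concavity and (3.4). Dividing (3.6) by $\mathbb E_\pi\phi^2$ and using (3.5) gives $\mathcal I(\nu)\le2n+1$. ∎

We now couple $\nu$ with the labels, using Marton's method for proving concentration [10].

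**Lemma 3.3.** *For $0<t<1$ and $y>0$,*
$$\Pr\Big[\min_{S\in\mathcal F_t}d_t(S)>48n+18y\Big]\le e^{-y}.$$

*Proof.* Call this event $\mathcal B$, assume that it has positive probability, and draw the labels conditionally on $\mathcal B$. Let $\varphi_i$ and $\Phi_i$ be the density and distribution function of $\omega_i$ given the earlier labels. Let $\eta_i=\|\sqrt{\varphi_i}-1\|_{L^2[0,1]}$. The inequality $\eta_i^2\le\int\varphi_i\log\varphi_i$ and the chain rule for relative entropy give
$$\sum_i\mathbb E\,\eta_i^2\le\log(1/\Pr\mathcal B).$$

Take $\nu$ from Lemma 3.2. Build $S$ one index at a time, including $i$ when $\Phi_i(\omega_i)\le q_i$. Given the past, $\Phi_i(\omega_i)$ is uniform, so $S$ has law $\nu$.

Fix the past and choose $a\in[0,1]$ with $\Phi_i(a)=q_i$. Almost surely, $i\in S$ exactly when $\omega_i\le a$. The expected contribution of $i$ to $d_t(S)$ is therefore $\int_Jw_t\varphi_i$, where $J$ is the interval between $a$ and $t$. On $J$ we have $w_t\le w_t(a)\le1$, and everywhere $\varphi_i\le2+2(\sqrt{\varphi_i}-1)^2$. Thus
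$$\int_Jw_t\varphi_i\le\frac{2(a-t)^2}{\max(a,t)}+2\eta_i^2\le8(\sqrt a-\sqrt t)^2+2\eta_i^2.$$
The triangle inequality in $L^2[0,a]$ gives $|\sqrt{q_i}-\sqrt a|\le\eta_i$. By (3.1), the contribution is then at most $16\,\delta(q_i,t)+18\eta_i^2$. Summing over $i$ and using (3.2),
$$48n+18y\le\mathbb E\,d_t(S)\le48n+18\log(1/\Pr\mathcal B).\qquad∎$$

### 3.2. Rounding, Interpolation and Small Budgets

Up to its constants, the first lemma is due to Lau and Zhou [8, Theorem 1.8]. We include a deterministic proof. It does not assume (1.1).

**Lemma 3.4.** *Let $x\in[0,1]^m$, $c_i\in(0,1]$ and $\varepsilon\in(0,1]$. In time polynomial in $m$, $n$, $1/\varepsilon$ and $1/\min c_i$, one can find a set $S$ with $A(S)\succeq A(x)$ and*
$$\sum_{i\in S}c_i\le e^{4\varepsilon}\sum_ic_ix_i+\frac{2n}\varepsilon.$$

*Proof.* Select and set aside the indices with $x_i=1$, and work in the span of the remaining vectors. Start with all remaining indices in $S$, so that $X=A(S)-A(x)\succ0$. With $r_i=u_i^TX^{-1}u_i$, make either of the following moves for as long as possible:

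- add an index $i\notin S$ with $1+r_i\ge e^{(1+\varepsilon)\varepsilon c_i}$;
- delete an index $i\in S$ with $1-r_i\ge e^{-\varepsilon c_i}$.

Both moves keep $X\succ0$. Let $a$ and $b$ be the total costs added and deleted so far, so that $b\le a+m$. Since $\det X$ never exceeds its initial value, $(1+\varepsilon)a\le b$. Hence $a\le m/\varepsilon$, which bounds the number of moves.

At termination, $r_i\ge e^{-\varepsilon}\varepsilon c_i$ on $S$ and $r_i\le e^{3\varepsilon}\varepsilon c_i$ off $S$. Moreover
$$\sum_{i\in S}(1-x_i)r_i-\sum_{i\notin S}x_ir_i=\operatorname{tr}(X^{-1}X)\le n.$$
Therefore $\sum_{i\in S}c_i(1-x_i)\le e^{4\varepsilon}\sum_{i\notin S}c_ix_i+2n/\varepsilon$. For the coefficient of $n$ we have used the sharper bound $r_i\ge1-e^{-\varepsilon c_i}\ge\varepsilon c_i/(1+\varepsilon)$ on $S$. Adding $\sum_{i\in S}c_ix_i$ finishes the proof. ∎

With unit costs and $\varepsilon=\min(1,\sqrt{n/|x|})$, the lemma gives
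$$A(S)\succeq A(x),\qquad|S|\le|x|+C\big(\sqrt{n|x|}+n\big).\tag{3.7}$$

**Lemma 3.5.** *Any set $D$ of $d$ indices can be ordered in polynomial time so that, for each $\sigma\in[0,1]$, some prefix $D'$ satisfies*
$$A(D')\succeq\sigma A(D),\qquad|D'|\le\sigma d+C\sqrt{nd}.$$

*Proof.* For $d\ge n$, apply (3.7) to the constant vector $1/2$ on $D$, and pad the result if necessary. This gives $D_1\subseteq D$ with
$$A(D_1)\succeq\tfrac12A(D),\qquad d/2\le|D_1|\le d/2+C_0\sqrt{nd},$$
where $C_0\ge1$ is absolute. We prove the lemma with $C=6C_0$ by induction on $d$.

If $d\le36C_0^2n$, take $D'=D$. Otherwise both $D_1$ and $D_2=D\setminus D_1$ have at most $2d/3$ elements. Order each recursively, and list $D_1$ first.

For $\sigma\le1/2$, use the prefix of $D_1$ for the parameter $2\sigma$. For $\sigma>1/2$, use $D_1$ followed by the prefix of $D_2$ for $2\sigma-1$. This suffices because
$$A(D_1)+(2\sigma-1)A(D_2)=(2-2\sigma)A(D_1)+(2\sigma-1)A(D)\succeq\sigma A(D).$$
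In both cases the length exceeds $\sigma d$ by at most $(1+6\sqrt{2/3})\,C_0\sqrt{nd}\le6C_0\sqrt{nd}$. ∎

Budgets close to $n$ are handled by combining greedy deletion [2, 5] with barrier steps [1, 3].

**Lemma 3.6.** *Under (1.1), one can find in polynomial time a list of at most $4n$ distinct indices such that every ordering beginning with this list satisfies*
$$\lambda_\ell\ge c\,\frac{\min(\ell-n+1,\,n)^2}{nm}\qquad(n\le\ell\le m).$$

*Proof.* Suppose that $|B|=n+k$ with $k\ge1$, and that $A=A(B)\succ0$. Then $\sum_{i\in B}u_i^TA^{-2}u_i=\operatorname{tr}A^{-1}$ and $\sum_{i\in B}(1-u_i^TA^{-1}u_i)=k$. By the Sherman–Morrison formula, some deletion keeps $A$ invertible and multiplies $\operatorname{tr}A^{-1}$ by at most $(k+1)/k$. Starting from $[m]$, we obtain $B_0\subset\dots\subset B_{m-n}$ with
$$|B_k|=n+k,\qquad\operatorname{tr}A(B_k)^{-1}\le\frac{nm}{k+1}.$$

Fix $1\le k\le\min(n,m-n)$, and put $T=4nm/k$ and $\gamma=1/(12T)$. Start from $S=B_k$ and $y=0$. We raise $y$ by $\gamma$ a total of $k$ times, adding at most one index each time, while keeping
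$$A(S)\succ yI,\qquad\operatorname{tr}(A(S)-yI)^{-1}\le T.$$
To justify a step, let $Z=(A(S)-(y+\gamma)I)^{-1}$. All eigenvalues of $A(S)-yI$ are at least $1/T$, so
$$Z\succ0,\qquad \operatorname{tr}Z\le2T,\qquad \operatorname{tr}Z\le T+\gamma\operatorname{tr}Z^2.$$
If $\operatorname{tr}Z\le T$, add nothing. Otherwise $\operatorname{tr}Z^2\ge(\operatorname{tr}Z)^2/n\ge4\operatorname{tr}Z$. Since $y+\gamma\le1/2$,
$$\sum_{i\notin S}u_i^TZ^2u_i=(1-y-\gamma)\operatorname{tr}Z^2-\operatorname{tr}Z\ge\tfrac14\operatorname{tr}Z^2,\qquad\sum_{i\notin S}(1+u_i^TZu_i)\le3T.$$
By Sherman–Morrison, adding some $i\notin S$ lowers the trace by at least $\gamma\operatorname{tr}Z^2$, as required.

The added indices form a set $Y_k$ with $|Y_k|\le k$ and $A(B_k\cup Y_k)\succeq\frac{k^2}{48nm}I$. For powers of two $k\le\min(n,m-n)$, let
$$Q_k=B_k\cup Y_1\cup Y_2\cup Y_4\cup\dots\cup Y_k.$$
These sets are nested, contain $B_0$, and satisfy $|Q_k|\le n+3k$. List $B_0$ first, followed by the successive differences. If $\ell-n\le2$, use $\lambda_{\min}(A(B_0))\ge1/(nm)$. Otherwise use $Q_k$, where $k$ is the largest power of two not exceeding $\min((\ell-n)/3,\,n)$. ∎

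### 3.3. Correctness of the Nested Column Selection Algorithm

*Proof of Theorem 2.1.*

**Step 1 succeeds.** By Lemma 3.3, (2.2) fails with probability at most $\sum_k1/(10k^2)<0.17$. The size of $R_k\setminus R_{k-1}$ is binomial with mean at most $3n(k+1)^2$. A binomial variable $Z$ satisfies $\Pr[Z\ge y]\le\exp((e-1)\mathbb EZ-y)$, so (2.3) fails with probability at most $\sum_{k\ge0}e^{-2.8(k+1)^2}<0.07$. Each trial therefore succeeds with probability at least $3/4$.

**The sets $P_k$.** By construction, $A(P_k)\succeq A(x^k)\succeq t_kI$ for $0<k<K$. We claim that
$$|P_k|\le M(t_k)+Cnk\log^2(2k).\tag{3.8}$$
Since $F_j'\subseteq R_{k-1}$ for $j<k$,
$$|P_k|\le|R_{k-1}|+|F_k'|+|F_k''|+\sum_{0<j<k}|F_j''\setminus R_{k-1}|.$$
On $R_{k-1}$ we have $w_{t_k}(\omega_i)\ge1/(2k)$. Thus (2.2) gives
$$|R_{k-1}|\le\sum_{i\in R_{k-1}}x_i^k+Cnk\log(2k).$$
By (2.3) and (3.7),
$$|F_k'|\le\sum_{i\in R_k\setminus R_{k-1}}x_i^k+Cnk.$$
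The two sums total at most $|x^k|\le M(t_k)$.

By Lemma 3.4 and (2.2), $\sum_{i\in F_j''}w_{t_j}(\omega_i)\le Cn\log(2j)$. Outside $R_k$ we have $w_{t_k}(\omega_i)\ge1/(2k+1)$, so $|F_k''|\le Cnk\log(2k)$. For $j<k$ and $i\notin R_{k-1}$,
$$w_{t_j}(\omega_i)\ge1-\frac j{k-1/2}\ge\frac{k-j}{2k}.$$
Hence $|F_j''\setminus R_{k-1}|\le Cnk\log(2k)/(k-j)$. Summing over $j$ proves (3.8). For $k=0$ and $k=K$, we have $A(P_k)=t_kI$ and $|P_k|\le M(t_k)$.

**Intermediate budgets.** The block $D=P_k\setminus P_{k-1}$ lies in $(R_k\setminus R_{k-2})\cup F_k''$, where $F_K''=\varnothing$. So $|D|\le Cnk^2$. For $t=(1-\sigma)t_{k-1}+\sigma t_k$, Lemma 3.5 gives a prefix $P_{k-1}\cup D'$ with
$$A(P_{k-1}\cup D')\succeq(1-\sigma)A(P_{k-1})+\sigma A(P_k)\succeq tI.$$
Its length is at most $(1-\sigma)|P_{k-1}|+\sigma|P_k|+Cnk$. By (3.8) and the concavity of $M$, the ordering after Step 5 satisfies
$$N(t)\le M(t)+Cnk\log^2(2k),\qquad\text{where }k\le1+2(mt/n)^{1/3}.\tag{3.9}$$
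Step 6 increases $N(t)$ by at most $4n$, so (3.9) also holds for the output.

**The two bounds.** Given $\ell\ge n$, put
$$v=\ell(1-\ell/m),\qquad\Delta=C_1n^{2/3}\ell^{1/3}\log^2(2\ell/n),\qquad mt=\ell-2\sqrt{(n+1)v}-\Delta.$$
We may assume that $t>0$. Then
$$mt(1-t)\le v+(\ell-mt)\le(\sqrt v+\sqrt{n+1})^2+\Delta.$$
Using $2\sqrt{(n+1)\Delta}\le2(n+1)+\Delta/2$, we obtain $M(t)\le\ell-\Delta/2+10n$. If $C_1$ is large enough, (3.9) gives $N(t)\le\ell$. This is (2.4).

For $\ell\ge C_2n$ with $C_2$ large, (2.4) gives $m\lambda_\ell\ge\ell/2$, which implies (2.5). For $\ell<C_2n$, (2.5) follows from Lemma 3.6.

**Running time.** It is enough to solve (2.1) with error $1/m$ in the eigenvalue constraint and error $1$ in the size and the objective, adding $1$ to the threshold in (2.2). This changes only the constants above and takes polynomial time. The costs in Step 3 are at least $1/(2K+1)$, so all the subroutines take polynomial time as well. ∎

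## 4. Performance Comparison of Nested and Single-Budget Sparsifiers

### 4.1. Comparison with Worst-Case Bounds

The guarantee of UCS [1] is at most $2(\ell-n)^2/(\ell m)$. By (2.5), one ordering matches it to within a constant factor at every budget. If $\ell/m\to\rho$ and $n/m\to0$, the UCS guarantee tends to $\rho/(1+\rho/2)$, while that of (2.4) tends to $\rho$.

For a single budget, Xie and Xu [16] obtain a set $S$ of size $\ell$ with
$$m\lambda_{\min}(A(S))\ge\ell-2\sqrt{n\ell(1-\ell/m)}-O(n).$$
Bound (2.4) has the same second-order term, up to a factor $1+o(1)$, when $n$ and $\ell/n$ tend to infinity and $\ell/m$ stays away from $1$.

The obvious way to remove the budget from a barrier method is to let its level $T_j$ decrease with the step $j$. Even with repeated columns allowed, the usual accounting then yields $\sum_{j\le\ell}(m+T_j)^{-1}-n/T_\ell$. For $T_j=am\sqrt{n/j}$, the second-order constant in this expression is $2a+1/a\ge2\sqrt2$.

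A standard concentration argument shows that no constant below $2$ is possible for general matrices.

**Proposition 4.1.** *Fix $0<\alpha<\rho<1-\alpha$ and $\varepsilon>0$, and put $\sigma=\sqrt{\rho(1-\alpha)}-\sqrt{\alpha(1-\rho)}$. For all large $m$ and $n=\lfloor\alpha m\rfloor$, there are vectors satisfying (1.1) such that $\lambda_{\min}(A(S))\le(\sigma+\varepsilon)^2$ whenever $|S|=\lfloor\rho m\rfloor$.*

*Proof.* Let $U$ consist of the first $n$ rows of a Haar matrix in $SO(m)$. Fix $S$, and let $\sigma_1,\dots,\sigma_n$ be the singular values of the corresponding submatrix. Their empirical law converges in probability to a law whose support has left endpoint $\sigma$ [15]. Hence $f=\sum_j(\sigma+\varepsilon-\sigma_j)_+$ has mean at least $an$ for all large $m$, with $a>0$ independent of $m$.

By Mirsky's inequality, $f$ is $\sqrt n$-Lipschitz in the Frobenius norm. A $\Lambda$-Lipschitz function on $SO(m)$ falls $y$ below its mean with probability at most $\exp(-cmy^2/\Lambda^2)$ [11, Chapter 5]. So $\Pr[f=0]\le\exp(-ca^2mn)$. Take a union bound over the at most $2^m$ sets $S$. ∎

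As $\alpha\to0$ we have $\sigma^2=\rho-2\sqrt{\alpha\rho(1-\rho)}+O(\alpha)$. The last term of (2.4), divided by $m$, is $o(\sqrt\alpha)$. The constant $2$ in (2.4) is therefore optimal under (1.1).

### 4.2. Comparison with the Best Sparsifier of the Given Graph

The constant $e$ comes from online bidding, which Chrobak, Kenyon, Noga and Young [4] used to nest solutions of the $k$-median problem. We use the same geometric schedule. The additional task here is to round all the fractional solutions consistently.

*Proof of Theorem 2.2(a).* Any $p\in[0,1]^m$ can be rounded using the labels. Freeze the coordinates equal to $0$ or $1$, and apply Lemma 3.1 in the span of the remaining vectors. Sample $S\sim\pi$ one index at a time, including $i$ when $\omega_i\le q_i$. Then $A(S)\succeq A(p)$ almost surely. By (3.1), (3.2) and Cauchy–Schwarz,
$$\mathbb E\,\big|S\setminus\{i:\omega_i\le p_i\}\big|\le\sum_i\mathbb E|q_i-p_i|\le2\sqrt{n|p|}+n.\tag{4.1}$$

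Fix an integer $r\ge1$, and let $b_j=ne^{j/r}$ for $j\ge0$. Let $O_j$ maximize $\lambda_{\min}(A(O_j))$ subject to $|O_j|\le b_j$, and call the maximum $g_j$. The sequence $g_j$ is nondecreasing, so the vector
$$p^k=\frac1r\sum_{j=k}^{k+r-1}\mathbf 1_{O_j}$$
satisfies $A(p^k)\succeq g_kI$ and $|p^k|\le eb_k$. Round each $p^k$ to a set $S_k$, always with the same labels, and let $P_k=S_0\cup\dots\cup S_k$.

The set $\{i:\omega_i\le\max_{j\le k}p_i^j\}$ has expected size at most $\frac1r\sum_{j<k+r}b_j\le eb_k$. The variance of its size is no larger. Together with (4.1), this gives
$$\mathbb E\,(|P_k|-eb_k)_+\le\sqrt{eb_k}+\sum_{j\le k}\big(2\sqrt{enb_j}+n\big)\le Cr\sqrt{nb_k}.$$
Divide by $n^{1/4}b_k^{3/4}$ and sum over $k$. The total is at most $Cr^2$. Hence some choice of labels has
$$|P_k|\le eb_k+Cr^2n^{1/4}b_k^{3/4}\qquad\text{for all }k.$$

Take an ordering in which every $P_k$ is a prefix. Given $t$, let $k$ be the least index with $b_k\ge N^*(t)$. Then $g_k\ge t$, so $N(t)\le|P_k|$. Since $N^*(t)\ge n=b_0$, we also have $b_k\le e^{1/r}N^*(t)$. Choose $r$ large and apply Young's inequality to the last term. ∎

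## 5. An Example: Graphs That Force the Factor $e$

The graphs below offer several classes of edges, any one of which suffices at first. As the required quality rises, the smaller classes become useless one after another.

*Proof of Theorem 2.2(b).* Choose integers $r$ and $J$ such that
$$\rho<\frac{eJ}{(J+r)\,r\,(e^{1/r}-1)},\tag{5.1}$$
and put $b_k=e^{k/r}$. Let $\eta>0$ be small, let $z$ be large, and put $\beta=\big((1-\eta)^{-1}+J\eta\big)^{-1}$.

**The graph.** We first build a multigraph on $o,v_1,\dots,v_J$. By *dust* we mean parallel edges, each of weight at most $\eta/(3zb_J)$.

- Class $k$ consists of $\lceil zb_k\rceil$ equal edges from $o$ to $v_k$, of total weight $1$.
- For $k<J$, the pair $v_kv_{k+1}$ carries one heavy edge of weight $\eta^{-2k}$, and dust that brings its total weight to $\eta^{-2k-1}$.
- Further dust, of total weight $\beta/\eta$, joins $o$ to $v_J$.

For fixed $\eta$, this takes $O(z)$ edges. To obtain a simple graph, replace each vertex by a cluster of $O(\sqrt z)$ vertices, and spread the parallel edges over distinct pairs. Connect each cluster by a star whose edges have a very large weight $W$. Then $n=O(\sqrt z)$.

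For $1\le j\le J$, let $\gamma_j=\eta^{2j-1}$ and $\tau_j=\eta(1-\gamma_j)$. The $\tau_j$ increase with $j$. We examine the form $L_H-\tau_jL_G$ on vectors that are constant on clusters. If $H$ contains the heavy edge of $v_kv_{k+1}$ and none of its dust, this pair has net weight $\eta^{2(j-k)-1}$.

**A small sparsifier.** Take the stars, the heavy edges, all of class $j$, and an $\eta$ fraction of every other class, rounded up. The only negative net weight is $-\beta(1-\gamma_j)$, from the dust on $ov_J$. With its net weights, the path $o,v_j,\dots,v_J$ has resistance at most $1/\beta$. So a fraction $1-\gamma_j$ of the path's form cancels the negative term.

What remains has positive weights on a spanning tree of the clusters. The form is thus positive on nonconstant vectors that are constant on clusters. For large $W$ it is therefore positive semidefinite on all vectors. Hence
$$N^*(\tau_j)\le zb_j+\eta z\sum_{k\le J}b_k+O(\sqrt z).\tag{5.2}$$

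**A necessary condition.** Let $H$ have at most $3zb_J$ edges, let $L_H\succeq\tau_jL_G$, and let $x_k$ be the fraction of class $k$ in $H$. The dust in $H$ weighs at most $\eta$. Testing the form on the indicator of the clusters $v_j,\dots,v_J$ gives
$$\sum_{k\ge j}x_k\ge\beta-3\eta.\tag{5.3}$$

**The contradiction.** Suppose that each of these graphs has an ordering with $N(t)\le\rho N^*(t)+C'n$ for all $t$. Let $x_k^j$ be the fraction of class $k$ in the prefix of length $N(\tau_j)$. By (5.2), this length is at most $3zb_J$ when $\eta$ is small and $z$ is large. Let $z\to\infty$ and then $\eta\to0$ along subsequences. By (5.2) and (5.3), the limits are nondecreasing in $j$ and satisfy
$$\sum_kb_kx_k^j\le\rho b_j,\qquad\sum_{k\ge j}x_k^j\ge1\qquad(1\le j\le J).$$
This is a fractional bidding problem, which we bound by duality as in [4].

Put $x^0=0$, $x^j=x^J$ for $j>J$, and $y_{ik}=x_k^i-x_k^{i-1}\ge0$. Summing the second inequality over $j$ gives $\sum_{i,k}y_{ik}(k-i+1)_+\ge J$. The first inequality, together with $\sum_{j>J}b_J/b_j\le r$ and $e^s\ge e\max(s,0)$, gives
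$$\rho(J+r)\ge\sum_{j\ge1}\frac1{b_j}\sum_kb_kx_k^j=\sum_{i,k}y_{ik}\,\frac{e^{(k-i+1)/r}}{e^{1/r}-1}\ge\frac{eJ}{r(e^{1/r}-1)}.$$
This contradicts (5.1). ∎

## 6. Relationship to the Ballot Theorem

NCS repairs a random ordering. Before any repair, the probability that the ordering meets the following linear guarantee is the same for all graphs of rank $n$. The case $n=1$ is a form of Takács' ballot theorem [14]. A related inequality for zonotopes, at a single time, is [13, Theorem 17].

**Proposition 6.1.** *Under (1.1), for $0<a<1$,*
$$\Pr\Big[A(\{i:\omega_i\le s\})\succeq\tfrac{s-a}{1-a}\,I\ \text{ for all }s\in[0,1]\Big]=a^n.$$

*Proof.* The event says that
$$Y_s=I-(1-a)\sum_i\frac{\mathbf 1[\omega_i>s]}{1-s}\,u_iu_i^T$$
is positive semidefinite for all $s<1$. The coefficients $\mathbf 1[\omega_i>s]/(1-s)$ are independent martingales, and $\det Y_s$ is affine in each of them. So $\det Y_s$ is a martingale with initial value $a^n$.

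Let $\tau$ be the first time at which $Y_s$ is not positive definite. All jumps of $Y_s$ are upward, so if $\tau<1$ then $Y_\tau$ is singular. Singularity can occur only at finitely many deterministic times, and almost surely none of them is a label. Thus $Y_s$ has a negative eigenvalue just after $\tau$. The event therefore agrees almost surely with the event that $\tau$ never occurs.

The stopped martingale lies in $[0,1]$. It ends at $0$ if $\tau$ occurs. Otherwise it ends at $1$, because $Y_s=I$ beyond the largest label. Optional stopping completes the proof. ∎

## 7. Conclusion

One ordering of the edges gives unweighted sparsifiers for every budget, with the second-order constant of the optimal single-budget bound for column selection. Measured against the best sparsifiers of the given weighted graph, the price of nesting is a factor $e$ in size, up to an additive term linear in $n$.

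Three questions remain. For $\ell=O(n)$ we match the single-budget bounds only to within a constant factor, and for $\ell$ very close to $m$ the error term in (2.4) dominates the square root. We do not know whether one ordering can attain the bound of [16] exactly at every budget. The matrices of Proposition 4.1 do not come from graphs, so graphs may admit orderings with a constant smaller than $2$. Finally, the example of Section 5 uses widely varying weights, and the price of nesting for simple graphs with unit weights may be less than $e$.
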